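# Step sizes cannot replace the hybrid projection in the exact proximal point algorithm for nonmonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lei and He made the proximal point algorithm convergent for continuous variational inequalities having a Minty solution by projecting onto the farthest of all earlier half-spaces. We show that no choice of step sizes can replace this device. In every dimension $n\ge3$ there is a smooth, Lipschitz, quasimonotone problem with a Minty solution on which the exact proximal point algorithm never converges to a solution unless it starts at one. This holds for all positive step sizes and all solutions of the subproblems, even if they are chosen with full knowledge of the problem. The example can also defeat any fixed number of recent half-spaces. On a box in $\mathbb R^4$, a polynomial mapping with a Minty solution defeats all step sizes from an open set of starting points. Dimension three is optimal: in the plane, some choice of step sizes and subproblem solutions always gives convergence to a solution, although no deterministic rule based on trial steps always finds one.

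**Key words.** Variational inequality, Proximal point algorithm, Minty solution, Quasimonotone mapping, Counterexample.

## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:C\to\mathbb R^n$ be continuous. The variational inequality $\mathrm{VI}(F,C)$ asks for $\bar x\in C$ with

$$\langle F(\bar x),y-\bar x\rangle\ge0,\quad\forall y\in C. \tag{1.1}$$

With $\Pi_C$ the projection onto $C$, the proximal point algorithm (PPA) of Martinet [1] reads

$$x^{k+1}=\Pi_C\big(x^k-c_kF(x^{k+1})\big),\qquad c_k>0. \tag{1.2}$$

For solvable monotone problems, [2] proved convergence when $\inf_kc_k>0$, and [3] weakened this to $\sum_kc_k^2=\infty$. The pseudomonotone case was treated in [4]. Weaker assumptions have led to weaker conclusions or to extra hypotheses. For a class of nonmonotone problems on boxes, [5] obtained a subsequence converging to a solution. For projection methods on quasimonotone problems, [6] assumed that only finitely many zeros of $F$ fail to solve the Minty variational inequality.

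Assuming only that the Minty variational inequality has a solution, [7] obtained convergence of the whole sequence for a projection method that stores every separating half-space. Lei and He [8] brought this idea to the PPA. Their method computes $y^k=\Pi_C(x^k-\beta F(y^k))$ with a fixed $\beta>0$, forms $H_k=\{x:\langle F(y^k),x-y^k\rangle\le0\}$, and sets

$$x^{k+1}=\Pi_{C\cap H_{i_k}}(x^k),\qquad i_k\in\arg\max_{0\le j\le k}\frac{\langle F(y^j),x^k-y^j\rangle}{\|F(y^j)\|}. \tag{1.3}$$

They also showed that always taking $i_k=k$ gives back (1.2).

We ask whether their theorem can be improved by giving up the growing memory in (1.3) and controlling the step sizes instead. This is plausible, because a large $c_k$ brings $x^{k+1}$ arbitrarily close to the solution set in one step. Indeed, large steps always succeed when $F$ is a gradient with a Minty solution (Remark 3.2).

For exact steps and problems with a Minty solution, the answer depends on the dimension.

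- If $n=1$, all step sizes with $\sum_kc_k=\infty$ give convergence to a solution (Remark 2.1).
- If $n=2$, then from every starting point some step sizes and some solutions of (1.2) give convergence to a solution (Theorem 3.3). However, every deterministic rule that learns about $F$ only through trial steps fails on some smooth quasimonotone problem (Theorem 3.4).
- If $n\ge3$, suitable step sizes need not exist. For one smooth quasimonotone mapping, no sequence (1.2) starting outside the solution set converges to a solution. For any fixed $m$, the mapping can be chosen so that restricting (1.3) to $k-m\le j\le k$ fails in the same way (Theorem 3.1).

Theorem 3.2 gives a polynomial counterexample for (1.2) on a box in $\mathbb R^4$, valid on an open set of starting points. That mapping has a Minty solution, but we do not claim that it is quasimonotone.

Our examples build on the rotation of the plane, the standard example for the sharpness of the condition in [3]. Trajectories that spiral towards a circle are also known for gradient methods [9], nonconvex alternating projections [10] and a splitting method [11]. Those constructions exhibit particular divergent trajectories. Here one problem must defeat every choice of parameters, and Theorem 3.3 shows that no planar spiral can do this for the PPA. The additional ingredient is a surface of solutions that stops long steps and repels short ones. We know of no earlier example of this kind.

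Section 2 collects definitions and lemmas. Section 3 presents the counterexamples and then the two planar results.

## 2. Preliminaries

**Definition 2.1.** A point $x^*\in C$ solves the Minty variational inequality $\mathrm{MVI}(F,C)$, or is a *Minty solution*, iff $\langle F(y),y-x^*\rangle\ge0$ for all $y\in C$.

**Definition 2.2.** $F$ is *quasimonotone* iff, for all $x,y\in C$,

$$\langle F(x),y-x\rangle>0\ \Rightarrow\ \langle F(y),y-x\rangle\ge0.$$

A solution $\bar x$ of $\mathrm{VI}(F,C)$ is *nontrivial* iff (1.1) is strict for some $y\in C$.

**Definition 2.3.** A point $y$ is a *proximal point* of $x\in C$ with step size $c>0$ iff $y=\Pi_C(x-cF(y))$. A *proximal sequence* is any sequence in $C$ satisfying (1.2) for some positive numbers $c_k$.

Proximal points need not be unique. For each $c>0$, a point is its own proximal point iff it solves $\mathrm{VI}(F,C)$.

The first two lemmas are standard.

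**Lemma 2.1.** If $G$ is monotone and $\psi\ge0$ is a scalar function, then $F=\psi G$ is quasimonotone.

*Proof.* If $\langle F(x),y-x\rangle>0$, then $\langle G(y),y-x\rangle\ge\langle G(x),y-x\rangle>0$. Multiply by $\psi(y)$. □

**Lemma 2.2.** If $y=\Pi_C(x-cF(y))$ with $c\ge0$, then

$$\|y-u\|^2+\|x-y\|^2\le\|x-u\|^2+2c\langle F(y),u-y\rangle,\quad\forall u\in C. \tag{2.1}$$

In particular, every Minty solution $x^*$ satisfies

$$\|y-x^*\|^2+\|x-y\|^2\le\|x-x^*\|^2. \tag{2.2}$$

If a proximal sequence converges and $\sum_kc_k=\infty$, then its limit solves $\mathrm{VI}(F,C)$.

*Proof.* Inequality (2.1) is a rewriting of $\langle x-cF(y)-y,u-y\rangle\le0$, and (2.2) follows. Suppose that $x^k\to\bar x$ and $\langle F(\bar x),u-\bar x\rangle<-\delta<0$ for some $u\in C$. Then $\|x^{k+1}-u\|^2\le\|x^k-u\|^2-2\delta c_k$ for large $k$, so $\sum_kc_k<\infty$. □

**Remark 2.1.** For $n=1$, (2.2) says that $y$ lies between $x$ and $x^*$. Hence, if a Minty solution exists, every proximal sequence converges, and the limit is a solution when $\sum_kc_k=\infty$.

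We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$.

**Lemma 2.3.** Let $t_k\ge0$, $|z_k|>1$ and $z_k=(1-it_k)z_{k+1}$ for all $k$. Then $t_k\to0$. If $\sum_kt_k<\infty$, then $\{z_k\}$ converges. Otherwise its accumulation points form a circle of radius at least one.

*Proof.* We have

$$|z_k|^2-|z_{k+1}|^2=t_k^2|z_{k+1}|^2,\qquad \arg z_{k+1}=\arg z_k+\arctan t_k. \tag{2.3}$$

Thus $|z_k|$ decreases to a limit at least one, and $\sum_kt_k^2<\infty$. The arguments converge if $\sum_kt_k<\infty$. Otherwise they tend to infinity with increments tending to zero. □

We shall also use two topological results.

**Lemma 2.4.** [12] Let $K\subset\mathbb R^n$ be nonempty, compact and convex, and let $T:[0,1]\times K\to K$ be continuous. Then some connected component of $\{(c,y):T(c,y)=y\}$ meets both $\{0\}\times K$ and $\{1\}\times K$.

**Lemma 2.5.** [13, Theorem 5.2] Let $A$ and $B$ be closed subsets of a compact metric space $X$. If no connected subset of $X$ meets both, then $X$ is the union of disjoint closed sets $X_A\supset A$ and $X_B\supset B$.

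## 3. Main Results

For $(z,w)\in\mathbb C\times\mathbb R$ and an integer $m\ge1$, put

$$g(z,w):=|z|^2-1-w,\qquad D_m:=\{(z,w):0<w<|z|^2-1<1/m\}.$$

The next proposition underlies both counterexamples. To approach the plane $w=0$, the sequence must rotate without end. If it rotates only by a finite angle, it is eventually pushed away from the paraboloid $g=0$.

**Proposition 3.1.** Suppose that $(z_k,w_k)\in D_m$, $t_k>0$ and

$$z_k=(1-it_k)z_{k+1},\qquad w_k=(1+t_k)w_{k+1},\qquad\forall k. \tag{3.1}$$

Then either the sequence converges to a point of $D_m$, or its accumulation points form a circle.

*Proof.* If $\sum_kt_k=\infty$, then $w_k\to0$, and Lemma 2.3 gives the second alternative.

If $\sum_kt_k<\infty$, then $z_k\to\bar z$ and $w_k\to\bar w>0$. By (2.3) and (3.1),

$$g(z_{k+1},w_{k+1})-g(z_k,w_k)=t_k\big(w_{k+1}-t_k|z_{k+1}|^2\big).$$

The bracket tends to $\bar w>0$. Hence the positive numbers $g(z_k,w_k)$ eventually increase, and $g(\bar z,\bar w)>0$. Since also $|\bar z|\le|z_0|$, we get $(\bar z,\bar w)\in D_m$. □

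Besides the PPA, we consider the method of [8] with free step sizes and a finite memory.

**Algorithm 1.** (Hybrid algorithm with window $m$)

Step 0. Take $x^0\in C$ and $k=0$.

Step 1. Choose any $c_k>0$ and any $y^k$ with $y^k=\Pi_C(x^k-c_kF(y^k))$. Stop if $y^k=x^k$.

Step 2. Define $x^{k+1}$ by (1.3), with the maximum restricted to $\max\{0,k-m\}\le j\le k$. Increase $k$ by one and go to Step 1.

**Theorem 3.1.** Let $n\ge3$, $m\ge1$ and $C=\mathbb R^n$. There is a Lipschitz quasimonotone $C^\infty$ mapping $F\not\equiv0$, with Minty solution $0$, such that the following hold for every $x^0$ that does not solve $\mathrm{VI}(F,C)$.

(a) No proximal sequence starting at $x^0$ converges to a solution.

(b) If $\sum_kc_k=\infty$, the accumulation points of such a sequence form a circle.

(c) Algorithm 1 started at $x^0$ never stops and generates a proximal sequence, so (a) and (b) apply to it.

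*Proof.* Write $x=(z,w,u)\in\mathbb C\times\mathbb R\times\mathbb R^{n-3}$. Let $\chi(s)=e^{-1/s}$ for $s>0$ and $\chi(s)=0$ for $s\le0$. Define

$$\psi(z,w):=\chi(w)\,\chi\big(g(z,w)\big)\,\chi\big(1+\tfrac1m-|z|^2\big),\qquad F(x):=\psi(z,w)\,(-iz,\;w,\;0). \tag{3.2}$$

The function $\psi$ is smooth, and it is positive exactly on the bounded set $D_m$. Hence $F$ is smooth and Lipschitz.

The linear mapping $G(x)=(-iz,w,0)$ satisfies $\langle G(x),x\rangle=w^2\ge0$. Therefore $0$ is a Minty solution, and $F$ is quasimonotone by Lemma 2.1. The solutions of $\mathrm{VI}(F,C)$ are the zeros of $F$, that is, the points with $(z,w)\notin D_m$.

Let $\{x^k\}$ be a proximal sequence, so that $x^k=x^{k+1}+c_kF(x^{k+1})$. If $F(x^{k+1})=0$, then $x^k=x^{k+1}$ and $F(x^k)=0$. Since $F(x^0)\ne0$, it follows that $(z_k,w_k)\in D_m$ for all $k$. Moreover, $u_k$ is constant and (3.1) holds with

$$t_k=c_k\psi(z_{k+1},w_{k+1})>0.$$

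Proposition 3.1 now gives (a). If $\sum_kc_k=\infty$, Lemma 2.2 excludes the first alternative of that proposition, which gives (b).

We prove (c) by induction. Suppose that $x^{j+1}=y^j$ for all $j<k$. As above, $F$ does not vanish at $x^0,\dots,x^k$ or at $y^k$. In particular, $y^k\ne x^k$. By (2.3),

$$\sum_{l<k}t_l^2\le|z_0|^2-|z_k|^2<1/m.$$

Let $\max\{0,k-m\}\le j<k$. The angle $\theta=\sum_{l=j+1}^{k-1}\arctan t_l$ has fewer than $m$ terms, so $0\le\theta\le1$ by the Cauchy–Schwarz inequality. Hence

$$\langle G(y^j),x^k-y^j\rangle=-|z_{j+1}||z_k|\sin\theta+w_{j+1}(w_k-w_{j+1})\le0.$$

On the other hand, $\langle F(y^k),x^k-y^k\rangle=c_k\|F(y^k)\|^2>0$. Thus $i_k=k$. The projection of $x^k=y^k+c_kF(y^k)$ onto $H_k$ is $y^k$, which completes the induction. □

**Remark 3.1.** (1) A nontrivial solution does not prevent the failure of the PPA. On the half-space $C=\{(z,w,u_1,u_2):u_1\ge0\}\subset\mathbb R^5$, take

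$$F=\big(\psi(z,w)+\chi(u_2)\big)\,(-iz,\;w,\;1,\;0).$$

This mapping is quasimonotone, and $(0,0,0,1)$ is both a nontrivial solution and a Minty solution. The coordinate $u_2$ is constant along proximal sequences. If $u_2\le0$, the equations for $(z,w)$ are those of Theorem 3.1. Hence no proximal sequence starting with $(z,w)\in D_m$ and $u_2\le0$ converges to a solution.

(2) If the nearest proximal point is always selected, the quasimonotone polynomial mapping $F=g^2\cdot(-iz,w)$ on $\mathbb R^3$ already defeats all step sizes from every $x^0\in D_m$. Indeed, the proximal points of $x=(z,w)\in D_m$ are the points

$$y(t)=\Big(\frac z{1-it},\frac w{1+t}\Big)\quad\text{with}\quad t=c\,g(y(t))^2.$$

The distance $\|x-y(t)\|$ increases with $t\ge0$. By the intermediate value theorem, the least root is positive and precedes the first positive zero of $g(y(t))$. Thus the iterates stay in $D_m$, and Proposition 3.1 applies.

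In Remark 3.1(2), other proximal points may cross the paraboloid. One more variable and a bound constraint rule them out.

**Theorem 3.2.** Write $x=(z,w,v)\in\mathbb C\times\mathbb R\times\mathbb R$, let $C=[-2,2]^2\times[0,2]^2$, and define the polynomial mapping

$$F(x):=\big(-iwg^2z,\;\;w^2g^2-vg,\;\;wg\big),\qquad g=g(z,w).$$

Then $0$ is a Minty solution, and no proximal sequence starting in the relatively open set

$$U:=\big\{x\in C:\ w>0,\ \sqrt{w^2+v^2}<|z|^2-1<\tfrac12\big\}$$

converges to a solution. If $\sum_kc_k=\infty$, such a sequence does not converge at all.

*Proof.* On $C$ we have $\langle F(x),x\rangle=w^3g^2\ge0$, so $0$ is a Minty solution.

Let $x=(z,w,v)\in U$, and let $y=(z',w',v')$ be a proximal point of $x$ with step size $c$. We first show that $y\in U$. By (2.2), $\|y\|\le\|x\|<2$, so only the constraints $w\ge0$ and $v\ge0$ can be active at $y$. Put

$$g':=g(z',w'),\qquad\sigma:=cg',\qquad t:=\sigma w'g'\ge0.$$

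With $[s]_+=\max\{s,0\}$, the equation for $y$ becomes

$$z=(1-it)z',\qquad w'=[w-tw'+\sigma v']_+,\qquad v'=[v-\sigma w']_+. \tag{3.3}$$

If $w'=0$, then $t=0$, $z'=z$ and $\sigma=c(|z|^2-1)>0$. This gives $w'\ge w>0$, a contradiction. Hence

$$w'>0,\qquad(1+t)w'=w+\sigma v'. \tag{3.4}$$

Suppose that $g'\le0$. Then $v'\ge|\sigma|w'$, and (3.4) gives $w\ge(1+\sigma^2)w'$. Thus $w'\le w$ and $|\sigma|w'\le w/2\le1$, so $t\le|g'|$. But $g(z,w)>0$ and $|z|^2<2$, whence

$$g'=g(z,w)+(w-w')-\frac{t^2|z|^2}{1+t^2}>-t.$$

This says that $|g'|<t$, a contradiction. Therefore $0<g'<\frac12$, $\sigma>0$ and $t>0$.

If $v'=0$, then $w=(1+t)w'$ and $y\in U$. By (3.3), this case always occurs when $v=0$.

If $v'>0$, put $\delta:=v-v'=\sigma w'>0$, so that $t=\delta g'\le\delta/2$. Let $p=(w,v)$ and $p'=(w',v')$. By (3.3) and (3.4), $\langle p-p',p'\rangle=tw'^2\ge0$, and hence

$$\|p\|^2-\|p'\|^2\ge\|p-p'\|^2\ge\delta^2.$$

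Since $\|p\|+\|p'\|<1$, we obtain

$$\|p\|-\|p'\|\ge\delta^2\ge t^2|z'|^2=|z|^2-|z'|^2.$$

With $h(x):=|z|^2-1-\sqrt{w^2+v^2}$, we have shown in this case that

$$h(y)\ge h(x),\qquad t\le\frac{v-v'}2,\qquad w'\ge\frac w{1+t}. \tag{3.5}$$

Again $y\in U$.

Now let $\{x^k\}$ be a proximal sequence starting in $U$, and suppose that it converges to $\bar x=(\bar z,\bar w,\bar v)$. If some $v_k$ is zero, then (3.1) holds from that index on, and Proposition 3.1 gives $(\bar z,\bar w)\in D_2$. Otherwise (3.5) holds at every step. Then $\sum_kt_k\le v_0/2$, so $\bar w>0$, and $g(\bar z,\bar w)\ge h(x^0)>0$.

In both cases the $z$-component of $F(\bar x)$ is nonzero, while $\bar z$ is interior to $[-2,2]^2$. Thus $\bar x$ is not a solution. The last assertion follows from Lemma 2.2. □

We next show that such examples do not exist in the plane. Proposition 3.2 of [8] states that proximal points exist whenever there is a Minty solution. We need a connected family of them.

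**Proposition 3.2.** Suppose that $\mathrm{MVI}(F,C)$ has a solution, and let $x\in C$. There is a compact connected set $\Gamma(x)$ that contains $x$ and a proximal point of $x$ with step size $1$, and whose points other than $x$ are all proximal points of $x$.

*Proof.* Let $x^*$ be a Minty solution, and put

$$K=\{y\in C:\|y-x^*\|\le\|x-x^*\|+1\},\qquad T(c,y)=\Pi_K(x-cF(y)).$$

By (2.2), applied on $K$, every fixed point $y$ of $T(c,\cdot)$ satisfies $\|y-x^*\|\le\|x-x^*\|$. The ball constraint is thus inactive, and $y=\Pi_C(x-cF(y))$. The only fixed point for $c=0$ is $x$. Take for $\Gamma(x)$ the image under $(c,y)\mapsto y$ of the component given by Lemma 2.4. □

**Theorem 3.3.** Let $C\subset\mathbb R^2$ be nonempty, closed and convex, let $F:C\to\mathbb R^2$ be continuous, and suppose that $\mathrm{MVI}(F,C)$ has a solution. Then, for every $x^0\in C$, some proximal sequence starting at $x^0$ converges to a solution of $\mathrm{VI}(F,C)$.

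*Proof.* After a translation, $0$ is a Minty solution. Call a point *reachable* if finitely many proximal steps lead to it from $x^0$. If a solution is reachable, we go to it and stay there. So assume that no solution is reachable. In particular, $F\ne0$ at every reachable point.

We construct a first sequence. If it diverges, it crosses a fixed strip infinitely often, and we find single proximal steps from one crossing to a much later one.

*Step 1: the first sequence.* Put $\Gamma_k=\Gamma(x^k)$, and let $x^{k+1}$ be a point of least norm in $\Gamma_k$. Choose $y^k\in\Gamma_k$ with

$$y^k=\Pi_C(x^k-F(y^k)). \tag{3.6}$$

All points of $\Gamma_k$ are reachable. Since $x^k$ is not a solution, $y^k\ne x^k$, and (2.2) gives $\|x^{k+1}\|\le\|y^k\|<\|x^k\|$. Thus $r_k:=\|x^k\|$ decreases strictly to some $r\ge0$, and

$$r<r_{k+1}\le\|y\|\le r_k,\qquad\|y-x^k\|^2\le r_k^2-r_{k+1}^2,\qquad\forall y\in\Gamma_k. \tag{3.7}$$

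Hence $y^k-x^k\to0$. By (3.6), every accumulation point of $\{x^k\}$ is a solution. If $\{x^k\}$ converges, we are done.

*Step 2: crossings.* Otherwise one coordinate of $x^k$ diverges. Denote it by $\xi$ and the other by $\eta$, and choose $a,b$ with

$$-r\le\liminf_k\xi(x^k)<a<b<\limsup_k\xi(x^k)\le r.$$

For each $k$ there is $l>k$ such that $Q=\Gamma_k\cup\dots\cup\Gamma_l$ contains points with $\xi<a$ and points with $\xi>b$. The set $Q$ is compact, and it is connected because $x^{i+1}\in\Gamma_i\cap\Gamma_{i+1}$.

Put $X=Q\cap\{a\le\xi\le b\}$, $A=Q\cap\{\xi=a\}$ and $B=Q\cap\{\xi=b\}$. Some connected subset of $X$ meets both $A$ and $B$. If not, Lemma 2.5 would split $Q$ into the disjoint nonempty closed sets

$$X_A\cup(Q\cap\{\xi\le a\})\quad\text{and}\quad X_B\cup(Q\cap\{\xi\ge b\}).$$

Call the closure of such a subset a *crossing*.

On a crossing we have $\|p\|>r>|\xi(p)|$, so $\eta$ does not vanish and has a constant sign. One sign occurs for infinitely many $k$, and after a reflection it is positive. Let $q^*$ be the point with

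$$\|q^*\|=r,\qquad\xi(q^*)=\tfrac12(a+b),\qquad\eta(q^*)>0.$$

Take $\delta>0$ such that the open disc of radius $\delta$ about $q^*$ lies in $\Sigma:=\{a<\xi<b,\ \eta>0\}$. By (3.7), we can successively choose crossings $P_j\subset\bigcup_{l\ge j}\Gamma_l$, $j\ge1$, on which $\eta>0$ and such that

$$\max_{p\in P_j}\|p\|^2\le r^2+4^{-j}\delta^2,\qquad\max_{p\in P_{j+1}}\|p\|<\min_{p\in P_j}\|p\|. \tag{3.8}$$

*Step 3: finite chains.* Fix $N$. We construct $p_j^N\in P_j$ for $j=N,N-1,\dots,1$, such that

$$\|p_j^N-q^*\|\le\delta\sum_{i=j}^N2^{-i} \tag{3.9}$$

and, for $j<N$ and some $c_j^N>0$,

$$p_j^N=p_{j+1}^N+c_j^NF(p_{j+1}^N),\qquad\|p_j^N-p_{j+1}^N\|\le2^{-j}\delta. \tag{3.10}$$

By connectedness, $P_N$ contains a point $p_N^N$ with $\xi(p_N^N)=\xi(q^*)$. Since $\eta(p_N^N)>\eta(q^*)>0$,

$$\|p_N^N-q^*\|^2\le\|p_N^N\|^2-r^2\le4^{-N}\delta^2.$$

Suppose that $y=p_{j+1}^N$ has been found. Since $F(y)\ne0$ and $\langle F(y),y\rangle\ge0$, the norm increases strictly along the ray $y+cF(y)$, $c\ge0$, and

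$$\|y+cF(y)\|^2\ge\|y\|^2+\|cF(y)\|^2.$$

By (3.8), for each $p\in P_j$ the ray has exactly one point $q(p)$ of norm $\|p\|$. This point depends continuously on $p$ and satisfies $0<\|q(p)-y\|\le2^{-j}\delta$. By (3.9), it lies in $\Sigma$.

The continuous function $p\mapsto\xi(p)-\xi(q(p))$ is therefore negative where $\xi(p)=a$ and positive where $\xi(p)=b$. As $P_j$ is connected, it vanishes at some $p\in P_j$. The points $p$ and $q(p)$ have the same norm, the same $\xi$-coordinate and positive $\eta$-coordinates, so they coincide. Then $p_j^N:=p$ satisfies (3.9) and (3.10).

*Step 4: an infinite chain.* The sets $P_j$ are compact. By a diagonal argument, along a subsequence of $N$ we have $p_j^N\to p_j\in P_j$ for every $j$. Here $F(p_{j+1})\ne0$, and $p_j\ne p_{j+1}$ by (3.8). Hence along this subsequence

$$c_j^N\to c_j:=\frac{\|p_j-p_{j+1}\|}{\|F(p_{j+1})\|}\in(0,\infty).$$

Passing to the limit in (3.10) gives

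$$p_{j+1}=p_j-c_jF(p_{j+1}),\qquad\|p_j-p_{j+1}\|\le2^{-j}\delta.$$

Since $p_{j+1}\in C$, the sequence $\{p_j\}$ is a convergent proximal sequence. By (3.7) and $P_j\subset\bigcup_{l\ge j}\Gamma_l$, its limit is an accumulation point of $\{x^k\}$, and hence a solution. Finally, $p_1$ is reachable, so we may prefix a finite chain from $x^0$ to $p_1$. □

This proof uses the entire future of an auxiliary sequence. The next result shows that a finite look-ahead is not enough, even when proximal points are unique.

Let $\mathcal F$ be the class of mappings $F(z)=-i\phi(|z|^2)z$ on $C=\mathbb R^2$, where $\phi\in C^\infty(\mathbb R)$ is nonnegative and nondecreasing. They are quasimonotone and have the Minty solution $0$. The proximal points of $z$ are the points $z/(1-it)$ with

$$t=c\,\phi\big(|z|^2/(1+t^2)\big).$$

The right-hand side is nonincreasing in $t\ge0$, so there is exactly one proximal point for each $c>0$.

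**Definition 3.1.** A *trial-step rule* is a deterministic procedure that chooses each $c_k$ in (1.2) after finitely many trials. In a trial it selects any $c>0$ and any point produced so far, and receives the corresponding proximal point. The produced points are $x^0$, the iterates and the results of trials. The rule knows $F$ only through these points and the values of $F$ and its derivatives at them.

This covers prescribed step sizes, backtracking on proximal steps, and the simulation of finitely many future iterations.

**Theorem 3.4.** For every trial-step rule there is $F\in\mathcal F$ for which the rule, started at $z_0=2$, does not generate a sequence converging to a solution.

*Proof.* Suppose that some rule succeeds on all of $\mathcal F$. Put $a_j=1+1/j$. We construct smooth functions $\phi_j$ with $\phi_j=0$ on $(-\infty,a_j]$ and $\phi_j'>0$ on $(a_j,\infty)$, beginning with any such $\phi_1$.

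Run the rule with $\phi_j$. The solution set is $\{|z|^2\le a_j\}$. A zero of $F$ is a proximal point only of itself, so all produced points satisfy $|z|^2>a_j$. Since the rule succeeds, $|z_k|^2\to a_j$. Choose $k_j>k_{j-1}$, where $k_0=0$, with

$$a_j<|z_{k_j}|^2<a_j+\frac1{2j^2}. \tag{3.11}$$

Only finitely many points have been produced when $z_{k_j}$ is obtained. Choose $b_j>a_j$ such that all of them satisfy $|z|^2>b_j$, and such that $b_j<b_{j-1}$ if $j>1$.

Take a nonnegative smooth function supported in $[a_{j+1},b_j]$ whose derivative is positive on $(a_{j+1},\frac12(a_j+b_j)]$. Adding a sufficiently small positive multiple of it to $\phi_j$ gives a function $\phi_{j+1}$ of the required kind, with $\|\phi_{j+1}-\phi_j\|_{C^j}\le2^{-j}$.

The limit $\phi=\lim_j\phi_j$ is smooth, nonnegative and nondecreasing, and it equals $\phi_j$ on $[b_j,\infty)$. By uniqueness of proximal points, the runs for $\phi$ and $\phi_j$ agree up to $z_{k_j}$. Hence the run for $\phi$ satisfies (3.11) for every $j$, and $1<|z_k|\le2$ for all $k$.

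Write $z_k=(1-it_k)z_{k+1}$. For $j\ge2$ we have $a_{j-1}-a_j\ge1/j^2$, so (2.3) and (3.11) give

$$\frac1{2j^2}\le|z_{k_{j-1}}|^2-|z_{k_j}|^2\le4\Big(\sum_{k_{j-1}\le k<k_j}t_k\Big)^2.$$

Thus $\sum_kt_k\ge\sum_{j\ge2}1/(3j)=\infty$. By Lemma 2.3 the sequence diverges, a contradiction. □

**Remark 3.2.** Two further variations of Theorem 3.1(a) are impossible in every dimension. In both, let $x^*$ be a Minty solution.

(1) The mapping cannot be a gradient. If $F=\nabla f$, integration along segments shows that $x^*$ minimizes $f$ on $C$. Let $d(x)$ be the distance from $x$ to the set of minimizers. A minimizer $y$ of $f+\|\cdot-x\|^2/(2c)$ on $C$ is a proximal point of $x$, and it satisfies

$$\|y-x\|\le d(x),\qquad f(y)\le f(x^*)+\frac{d(x)^2}{2c}.$$

By compactness, $d(y)\le d(x)/2$ for large $c$. Repeating this step gives a proximal sequence converging to a minimizer.

(2) The statement cannot cover all choices of relative errors in (1.2). Fix $\gamma\in(0,1)$ and $R>\|x^0-x^*\|$. Let $x^{k+1}$ be a proximal point of $x^k$, with step size $1$, for the mapping

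$$y\mapsto F(y)+\gamma R^{-1}\|x^k-y\|\,(y-x^*),$$

which again has the Minty solution $x^*$. By (2.1), $\|x^k-x^*\|$ is nonincreasing and

$$\sum_k\|x^{k+1}-x^k\|\,\|x^{k+1}-x^*\|^2<\infty.$$

So the sequence either tends to $x^*$ or has finite length. Moreover, $x^{k+1}=\Pi_C(x^k+\varepsilon_k-F(x^{k+1}))$ with $\|\varepsilon_k\|\le\gamma\|x^k-x^{k+1}\|$, and hence the limit is a solution. These errors depend on $x^*$, so this is an existence statement and not an algorithm.
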